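# Sharp convergence rates for inexact Newton regularizations without range invariance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convergence rates of inexact Newton regularizations in the general setting of Lechleiter and Rieder, that is, under the tangential cone condition and a quantitative monotonicity of the error. These assumptions alone give no rate under any source condition, even for analytic operators. We add the condition $\|(F'(x)-A)h\|\le K\|x-x^+\|^\beta\|Ah\|^\theta\|h\|^{1-\theta}$, where $A$ is the derivative at the solution $x^+$, and find a threshold at $\theta=1/2$. Below it, Hölder source conditions yield the rate $\exp(-c|\log\delta|^\gamma)$ with $\gamma=\log2/\log(1/\theta)$, and $\gamma$ is sharp. Above it, they yield the optimal order $\delta^{s/(1+s)}$ for smoothness $s<\min\{s_0,s_*\}$, where $s_*=\min\{\theta,(2\theta-1)/(1-\beta)\}$, and this order can fail for every $s>s_*$. The number $s_0>0$ depends on the method and on the cone constant. It equals $1$ for the standard inner schemes, including steepest descent and conjugate gradients, if the cone constant vanishes at $x^+$. As an application we obtain optimal Sobolev rates for identifying a diffusion coefficient in two and more dimensions.

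**Mathematics Subject Classification** 65J20 · 65J22

## 1 Introduction

Lechleiter and Rieder [14] showed that the convergence of many inexact Newton regularizations follows from a few properties of the inner scheme. In their Remark 3.14 they asked how far rates of convergence can be obtained in the same generality. The present paper answers this question by upper bounds and matching counterexamples.

Let $X$ and $Y$ be real Hilbert spaces and let $F\colon B_r(x^+)\subset X\to Y$ be continuously Fréchet differentiable on an open ball. We wish to recover $x^+$ from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $y=F(x^+)$. Given an iterate $x_n$, put $A_n=F'(x_n)$ and $b_n=y^\delta-F(x_n)$. Rieder's algorithm REGINN [17] applies an inner regularization scheme to $A_nh=b_n$. It accepts as increment $x_{n+1}-x_n$ the first inner iterate $h$ with
$$\|b_n-A_nh\|<\mu_n\|b_n\|,\tag{1.1}$$
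where $\mu_n\in\,]0,1[$ is a tolerance. The outer iteration stops at
$$N(\delta)=\min\{n:\|b_n\|\le R\delta\},\qquad R\ge1.\tag{1.2}$$
In terms of $E(v,w)=F(v)-F(w)-F'(w)(v-w)$, the convergence theory rests on the tangential cone condition
$$\|E(v,w)\|\le L\|F'(w)(v-w)\|\quad\text{for one }L<1\text{ and all }v,w\in B_r(x^+).\tag{1.3}$$

Known rates need more. Write $A=F'(x^+)$ and suppose that $x^+-x_0\in\mathsf R((A^*A)^{s/2})$, so that the optimal order is $\delta^{s/(1+s)}$. Rieder [18,19] proved suboptimal rates. The optimal order was reached by Hanke [5] for the Levenberg–Marquardt scheme and by Jin [8] for four linear inner schemes. Both assume range invariance, which entails
$$\|F'(x)h\|\le C\|Ah\|\quad\text{for all }h\in X.\tag{1.4}$$
So do the results for Landweber iteration in [6,9]. Neubauer [16] obtained the optimal order with conjugate gradients (cg) as inner scheme, again under additional conditions on $F'$. Each of these analyses is tied to particular schemes. Moreover, (1.4) fails for the groundwater problem which motivated Hanke's method [3], see Remark 5.2.

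We measure the failure of (1.4) by the *link condition*
$$\|(F'(x)-A)h\|\le K\|x-x^+\|^\beta\,\|Ah\|^\theta\|h\|^{1-\theta},\qquad x\in B_r(x^+),\ h\in X,\tag{1.5}$$
with $0<\theta<1$ and $0\le\beta\le1$. It is a scale-free form of a condition introduced by Neubauer [15] for Landweber iteration in Hilbert scales. Jin and Tautenhahn [11] used that condition, together with (1.4), for Newton methods with a priori parameters. For iterations in the norm of $X$, these two papers cover small source elements with $(1-\theta)/\beta<s\le\theta$. This range is empty unless $\theta(1+\beta)>1$.

Put
$$\gamma=\frac{\log2}{\log(1/\theta)},\qquad s_*=\min\Big\{\theta,\frac{2\theta-1}{1-\beta}\Big\},$$
where $s_*$ is used for $\theta>1/2$ only and equals $\theta$ if $\beta=1$. Under (1.3) and a Hölder source condition we obtain the following picture for the methods of [14].

| Link condition | Guaranteed error | Sharpness |
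|---|---|---|
| none | no rate | error can decay arbitrarily slowly |
| $\theta<1/2$ | $\exp(-c(\log\frac1\delta)^\gamma)$ | sharp up to $c$ |
| $\theta=1/2$, $\beta<1$ | $\exp(-c\log\frac1\delta/\log\log\frac1\delta)$ | sharp up to $c$ |
| $\theta=1/2$, $\beta=1$ | $\delta^c$ | $c>0$ can be arbitrarily small |
| $\theta>1/2$ | $\delta^{s/(1+s)}$ for $s<\min\{s_0,s_*\}$ | can fail for every $s>s_*$ |

Here $s_0>0$ is explicit. For the standard inner schemes it equals $1$, and so imposes no restriction, if the cone constant tends to zero with the radius of the ball. Logarithmic source conditions give their usual rate under (1.5) for every $\theta$. No source element has to be small. The first line contrasts with the iteratively regularized Gauß–Newton method, which does attain rates under a cone condition alone [7,12].

The threshold has a simple cause. Removing an error of size $\alpha$ at a singular value $\sigma$ of $A$ can create a new error of size $\alpha^2$ at a much smaller singular value. For $\beta=1$, condition (1.5) allows this value to be $\sigma^{1/\theta}$. The process then repeats, and its outcome depends on whether $1/\theta$ exceeds $2$.

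Section 2 fixes the class of methods and derives the basic estimate for one step. Section 3 contains the upper bounds, Sect. 4 the counterexamples, and Sect. 5 the application. The assumptions on concrete inner schemes are verified in an appendix.

## 2 Monotone iterations under the cone condition

Throughout, (1.3) holds and $x_0\in B_r(x^+)$. A *run* is a sequence $x_0,\dots,x_{N(\delta)}$ computed from some data $y^\delta$. We write
$$e_n=x^+-x_n,\qquad a_n=\|e_n\|,\qquad\rho_n=\|b_n\|,\qquad\Delta_n=a_n^2-a_{n+1}^2 .$$
Constants $C$ never depend on the run or on $n$.

We call a method *monotone* if it always terminates and there is a $c_0>0$ such that, in every run and for suitable $v_n\in Y$,
$$x_{n+1}=x_n+A_n^*v_n,\qquad c_0\,\rho_n\|v_n\|\le\Delta_n,\qquad n<N(\delta).\tag{2.1}$$
Every method covered by the convergence theorem [14, Theorem 3.7] is monotone. In fact, (2.1) is taken from the proof of Lemma 3.8 there.

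Two further properties are optional. A monotone method is *of filter type* if there are continuous functions $g_n$ and numbers $\tau_n\ge0$, both of which may depend on the data, such that
$$v_n=g_n(A_nA_n^*)b_n,\qquad|g_n(\lambda)|\le\tau_n\mathrm e^{\tau_n\lambda}\ \ (\lambda\ge0),\qquad c_0\tau_n\rho_n^2\le\Delta_n.\tag{2.2}$$
Under the usual restrictions on their parameters, the following methods are of filter type, see Appendix A:

- REGINN with Landweber iteration, steepest descent, implicit iteration or cg as inner scheme (the last is the Newton–CG method of [4]),
- the regularizing Levenberg–Marquardt scheme [3],
- the nonlinear Landweber iteration [6].

Let $L(r')$ be the best constant in (1.3) on $B_{r'}(x^+)$. We say that *the cone constant vanishes at $x^+$* if
$$\lim_{r'\to0}L(r')=0.\tag{2.3}$$
This holds, for instance, if $\|E(v,w)\|\le C\|v-w\|\,\|F(v)-F(w)\|$.

With $c_L=2/(1-L)$, condition (1.3) gives
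$$\max\{\|Ae_n\|,\|A_ne_n\|\}\le\frac{\rho_n+\delta}{1-L}\le c_L\max\{\rho_n,\delta\}.\tag{2.4}$$
It also gives (1.4), up to a term of the size of the residual.

**Lemma 2.1** *For $x\in B_r(x^+)$ and $h\in X$,*
$$\|(F'(x)-A)h\|\le\frac{2L}{1-L}\Big(\|Ah\|+\frac{\|F'(x)(x^+-x)\|}{r}\,\|h\|\Big).$$

*Proof* Let $\|h\|<r$, $v=x^++h$ and $e=x^+-x$. Then
$$(A-F'(x))h=E(v,x)-E(x^+,x)-E(v,x^+).$$
By (1.3), the norm of the right hand side is at most
$$L\big(\|(F'(x)-A)h\|+2\|Ah\|+2\|F'(x)e\|\big).$$
Absorb the first term. For general $h\neq0$, apply the result to $r'h/\|h\|$ and let $r'\uparrow r$. □

Inequalities of this form appear as hypotheses in the analysis of Gauß–Newton methods [10,13]. Here they are a consequence of (1.3).

For $\sigma>0$ we use the mutually dual norms
$$\|h\|_\sigma=\big(\|h\|^2+\sigma^{-2}\|Ah\|^2\big)^{1/2},\qquad|e|_\sigma=\|(I+\sigma^{-2}A^*A)^{-1/2}e\|.$$
Thus $|\langle e,h\rangle|\le|e|_\sigma\|h\|_\sigma$. The second norm is a $K$-functional. It measures the part of $e$ belonging to singular values below $\sigma$.

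**Lemma 2.2** *Assume (1.5) and (2.1). For $n<N(\delta)$ and $\sigma>0$,*
$$|A_n^*v_n|_\sigma\le\frac{c_L}{c_0}\,\frac{\sigma\Delta_n}{\rho_n}+C\,j_n(\sigma),\qquad j_n(\sigma):=\Delta_n\min\Big\{1,\frac{\sigma^\theta a_n^\beta}{\rho_n}\Big\}.$$

*Proof* Since $\rho_n>\delta$, Lemma 2.1 and (2.4) yield
$$\|A_nh\|\le c_L\|Ah\|+C\rho_n\|h\|\le(c_L\sigma+C\rho_n)\|h\|_\sigma.\tag{2.5}$$
By (1.5) we also have $\|A_nh\|\le(\sigma+Ka_n^\beta\sigma^\theta)\|h\|_\sigma$. Take the smaller bound, and use duality and (2.1). □

The terms $j_n$ account for the loss of range invariance. They are quadratic in the error. The next lemma serves to sum them and similar terms.

**Lemma 2.3** *Assume (2.1) and let $N\le N(\delta)$. For every nonincreasing $w\ge0$,*
$$\sum_{n<N}\Delta_nw(a_n)\le\int_0^r2u\,w(u)\,\mathrm du.\tag{2.6}$$
*In particular, let $t,\alpha>0$, $D\ge1$ and $q>2\kappa>0$. If $a_n\le\alpha(\rho_n/t)^\kappa$ for $n<N$, then*
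$$\sum_{n<N,\ \rho_n>Dt}\Delta_n\Big(\frac t{\rho_n}\Big)^q\le\frac q{q-2\kappa}\,\alpha^2D^{2\kappa-q}.\tag{2.7}$$

*Proof* The $n$th term in (2.6) is at most the integral over $[a_{n+1},a_n]$. For (2.7) take $w(u)=\max\{D,(u/\alpha)^{1/\kappa}\}^{-q}$ and integrate over $]0,\infty[$. □

## 3 Convergence rates

We consider the source conditions
$$|e_0|_\sigma=O(|\log\sigma|^{-p})\quad\text{as }\sigma\to0,\qquad p>0,\tag{3.1}$$
$$|e_0|_\sigma=O(\sigma^s)\quad\text{as }\sigma\to0,\qquad0<s\le1.\tag{3.2}$$
By spectral calculus, (3.1) follows from the usual logarithmic source condition of order $p$, and (3.2) follows from $e_0\in\mathsf R((A^*A)^{s/2})$. Define
$$\Phi(\ell)=\begin{cases}\ell^\gamma,&\theta<1/2,\\ \ell/\log\ell,&\theta=1/2,\ \beta<1,\\ \ell,&\text{otherwise.}\end{cases}$$

**Theorem 3.1** *Assume (1.3) and (1.5), and let the method be monotone. Put $s_0=1$ if (2.2) and (2.3) hold. Otherwise put $s_0=1/(1+2C_0)$ with $C_0=c_L(1+c_L)/c_0$. Then the following estimates hold as $\delta\to0$, uniformly in $y^\delta$.*

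(a) *Under (3.1), $\|x^+-x_{N(\delta)}\|=O(|\log\delta|^{-p})$.*

(b) *Under (3.2) there is a $c>0$ such that $\|x^+-x_{N(\delta)}\|=O\big(\exp(-c\,\Phi(|\log\delta|))\big)$.*

(c) *If (3.2) holds with $s<s_0$, $s\le\theta$ and $(1-\beta)s<2\theta-1$, then*
$$\|x^+-x_{N(\delta)}\|=O\big(\delta^{s/(1+s)}\big).$$

The hypotheses of this theorem are in force for the rest of the section. We will compare the error with the residual, not with the iteration index. For $t\ge R\delta$ let $n(t)$ be the first index with $\rho_n\le t$, and put
$$\mathcal E(t)=\sup\{a_{n(t)}:\text{runs starting at }x_0\text{ with }R\delta\le t\}.$$
Then $a_{N(\delta)}\le\mathcal E(R\delta)$. Since $n(\rho_n)\le n$, we also have $a_n\le\mathcal E(\rho_n)$ for $n<N(\delta)$. The residuals need not decrease.

### 3.1 A comparison principle

Let $\kappa_0=s_0/(1+s_0)\le1/2$. The following proposition carries an error bound from larger residuals down to the level $t$.

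**Proposition 3.2** *For every $\kappa\in\,]0,\kappa_0[$ there is an $\varepsilon\in\,]0,1/R]$, independent of the starting point in $B_r(x^+)$, with the following property. Let $t\ge\delta/\varepsilon$, $0<\alpha\le\varepsilon$, $\sigma=t/\alpha$ and $N=n(t)$. If*
$$a_n\le\alpha(\rho_n/t)^\kappa\ \ (n<N)\qquad\text{and}\qquad|e_0|_\sigma+\sum_{n<N}j_n(\sigma)\le\varepsilon\alpha,$$
*then $a_N\le\alpha$.*

*Proof* Suppose $a_N>\alpha$. We will choose first a large $D\ge1$ and then a small $\varepsilon$. The constants $C$ depend on neither. Call $n<N$ *coarse* if $\rho_n>Dt$ and *fine* otherwise. Lemma 2.2 and (2.7) with $q=1$ give
$$|e_0|_\sigma+\sum_{n\text{ coarse}}|A_n^*v_n|_\sigma\le C\alpha\,(\varepsilon+D^{2\kappa-1}).\tag{3.3}$$
For fine $n$ we have $a_n\le D^\kappa\alpha$ and $\rho_n\le D\alpha\sigma$.

*Case 1: $\kappa_0=1/(2+2C_0)$.* For $n<N$ we have $a_n\le\alpha\rho_n/t=\rho_n/\sigma$. Hence, by (2.4),
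$$a_n^2\le|e_n|_\sigma\|e_n\|_\sigma\le(1+c_L)\,|e_n|_\sigma\,\rho_n/\sigma.$$
Insert the resulting bound for $\sigma/\rho_n$ into Lemma 2.2. As $1+C_0z\le(1-z)^{-C_0}$ on $[0,1[$, we get
$$|e_{n+1}|_\sigma\le\Big(1+C_0\frac{\Delta_n}{a_n^2}\Big)|e_n|_\sigma+Cj_n(\sigma)\le\Big(\frac{a_n}{a_{n+1}}\Big)^{2C_0}|e_n|_\sigma+Cj_n(\sigma).$$
Let $k=n(Dt)\le N$. All $n<k$ are coarse, so (3.3) bounds $|e_k|_\sigma$. Either $k=N$ or $k$ is fine, and in both cases $a_k/a_N\le D^\kappa$. Iterating from $k$ to $N$ gives
$$|e_N|_\sigma\le C\alpha\,D^{2\kappa C_0}(\varepsilon+D^{2\kappa-1}).$$
On the other hand, $\|e_N\|_\sigma\le a_N+c_L\alpha\le(1+c_L)a_N$, so that $\alpha<a_N\le(1+c_L)|e_N|_\sigma$. Since $2\kappa(1+C_0)<1$, this is impossible for large $D$ and small $\varepsilon$.

*Case 2: (2.2) and (2.3) hold, and $\kappa_0=1/2$.* Put $T=A/\sigma$, $T_n=A_n/\sigma$, $G=(I+T^*T)^{-1}$ and $G_n=(I+T_n^*T_n)^{-1}$. Let $z_0=1/(1+4c_L^2)$. Fix a continuous $\chi\colon[0,1]\to[0,1]$ with $\chi=0$ on $[0,z_0/2]$ and $\chi=1$ on $[z_0,1]$, and set $U_n=\|\chi(G)e_n\|$. Since
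$$\|(I-\chi(G))e_N\|\le\frac{\|Ae_N\|}{2c_L\sigma}\le\frac\alpha2,$$
we have $U_N>\alpha/2$. Further, $\|\chi(G)e\|\le C|e|_\sigma$. Thus (3.3) controls $U_0$ and the total increase of $U_n$ in coarse steps.

Let $n$ be fine. We write $o(1)$ for quantities which, for fixed $D$, tend to zero with $\varepsilon$ uniformly in everything else. For small $\varepsilon$ we have $x_n\in B_{\sqrt\varepsilon}(x^+)$. Apply Lemma 2.1 and (1.3) on this ball, and use (2.3), (2.4), $\rho_n\le D\varepsilon\sigma$ and $\delta\le\varepsilon\rho_n$. This yields
$$\|(T_n-T)h\|\le o(1)\|h\|_\sigma,\qquad\|d_n\|\le o(1)\rho_n\quad\text{for }d_n:=b_n-A_ne_n.$$
In particular, the norms $\|G^{-1/2}h\|$ and $\|G_n^{-1/2}h\|$ agree up to a factor $1+o(1)$. So both $(T_n-T)G^{1/2}$ and $(T_n-T)G_n^{1/2}$ have norm $o(1)$. The same then holds for
$$(G-G_n)G_n^{-1/2}=G\big[(T_n-T)^*T_n+T^*(T_n-T)\big]G_n^{1/2},$$
and hence for $G-G_n$. Write $\chi(z)=z\chi_1(z)$. Uniform approximation of $\chi_1$ by polynomials shows that $\|\chi_1(G)-\chi_1(G_n)\|=o(1)$. Therefore
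$$(\chi(G)-\chi(G_n))G_n^{-1/2}=\chi_1(G)(G-G_n)G_n^{-1/2}+(\chi_1(G)-\chi_1(G_n))G_n^{1/2}$$
has norm $o(1)$.

Put $\omega_n=\sigma^2\Delta_n/\rho_n^2$. By (2.7) with $q=2$ and $D$ replaced by $1$, we have $\sum_{n<N}\omega_n\le2$. Since $\|G_n^{1/2}A_n^*v_n\|\le\sigma\|v_n\|\le D\alpha\omega_n/c_0$, we obtain
$$\|(\chi(G)-\chi(G_n))A_n^*v_n\|\le o(1)\,\alpha\omega_n,\qquad\|\chi(G_n)e_n\|\le U_n+o(1)\alpha.$$
Now use
$$A_n^*v_n=g_n(A_n^*A_n)(A_n^*A_ne_n+A_n^*d_n).$$
The factor $\chi(G_n)$ restricts the spectrum of $A_n^*A_n$ to $\lambda\le2\sigma^2/z_0$. There $|g_n(\lambda)|\le C\omega_n/\sigma^2$, because $\sigma^2\tau_n\le\omega_n/c_0\le2/c_0$. Consequently,
$$\|\chi(G_n)A_n^*v_n\|\le C\omega_n\big(\|\chi(G_n)e_n\|+\|d_n\|/\sigma\big).$$
Altogether, $U_{n+1}\le(1+C\omega_n)U_n+o(1)\,\alpha\omega_n$ for fine $n$. The discrete Gronwall inequality gives
$$U_N\le C\alpha\big(\varepsilon+D^{2\kappa-1}+o(1)\big).$$
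For large $D$ and small $\varepsilon$ this contradicts $U_N>\alpha/2$. □

The next lemma removes the need for smallness assumptions. Its proof uses the hole-filling device from elliptic regularity theory.

**Lemma 3.3** *If $|e_0|_\sigma\to0$ as $\sigma\to0$, then $\mathcal E(t)\to0$ as $t\to0$.*

*Proof* Let $R\delta\le t\le t_1\le1$, $k=n(t_1)$ and $N=n(t)$. By Lemma 2.2,
$$|e_k|_\sigma\le|e_0|_\sigma+C\sigma^\theta/t_1,\qquad\sigma\le1.\tag{3.4}$$
By (2.4) and (2.5), $\|e_N\|_t\le r+c_L$ and $\|A_ne_N\|\le C\rho_n$ for $n<N$. Hence
$$a_N^2=\langle e_k,e_N\rangle-\sum_{n=k}^{N-1}\langle v_n,A_ne_N\rangle\le C|e_k|_t+C_1(a_k^2-a_N^2).$$
It follows that
$$(1+C_1)\mathcal E(t)^2\le C_1\mathcal E(t_1)^2+C(|e_0|_t+t^\theta/t_1).$$
Take the upper limit first as $t\to0$ and then as $t_1\to0$. □

Let $\kappa$ and $\varepsilon$ be as in Proposition 3.2, and let $0<a_*\le\varepsilon$. A *majorant* is a nondecreasing function $\Psi\colon\,]0,\infty[\,\to\,]0,a_*]$ such that $\Psi(t)/t^\kappa$ is nonincreasing and $\Psi=a_*$ on some interval $[t_*,\infty[$.

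**Lemma 3.4** *Let $|e_0|_\sigma\to0$ as $\sigma\to0$. There is a constant $C_*$, depending on $a_*$ but not on the majorant $\Psi$, with the following property. Suppose that for every $t<t_*$, with $\alpha=\Psi(t)$ and $\sigma=t/\alpha$,*

(i) *$\sigma\le1$ and $|e_0|_\sigma+C_*\sigma^\theta\le\varepsilon\alpha/2$,*

(ii) *in every run, the sum of $j_n(\sigma)$ over all $n<N(\delta)$ with $a_n\le\Psi(\rho_n)$ is at most $\varepsilon\alpha/2$.*

*Then $\mathcal E(t)=O(\Psi(t))$ as $t\to0$. If $\kappa\le1/4$, then* (ii) *follows from*
$$\Psi(t')^2\le\varepsilon\alpha/6,\qquad t':=\sigma^\theta\alpha^{\beta/2}.\tag{3.5}$$

*Proof* Choose $t_1\le1$ with $\mathcal E(t_1)\le a_*$. In a run with $R\delta\le t_1$, discard the first $n(t_1)$ steps and renumber. This does not change $x_{n(t)}$ for $t\le t_1$. The new initial error has norm at most $a_*$. By (3.4), which determines $C_*$, its $|\cdot|_\sigma$-norm is bounded by the left hand side in (i).

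We show for the shortened run that $a_{n(t)}\le\Psi(t)$ for all $t\ge\delta/\varepsilon$, by induction on the value of $n(t)$. The claim is trivial for $t\ge t_*$. If $t<t_*$ and $n<n(t)$, then $\rho_n>t$ and $n(\rho_n)\le n$. The induction hypothesis gives
$$a_n\le\Psi(\rho_n)\le\alpha(\rho_n/t)^\kappa.$$
By (i) and (ii), Proposition 3.2 applies and completes the induction. For $R\delta\le t\le t_1$ we conclude that $a_{n(t)}\le a_{n(t/\varepsilon)}\le\Psi(t/\varepsilon)\le\Psi(t)/\varepsilon$.

Now assume $\kappa\le1/4$ and (3.5), and put $\alpha'=(\varepsilon\alpha/6)^{1/2}$. If $\alpha'<a_n\le\Psi(\rho_n)$, then $\rho_n>t'$ and $a_n\le\alpha'(\rho_n/t')^{1/4}$. Thus
$$\sigma^\theta a_n^\beta/\rho_n\le(a_n/\alpha')^{\beta-4}\le(a_n/\alpha')^{-3}.$$
By (2.6) with $w(u)=\min\{1,(u/\alpha')^{-3}\}$, the sum in (ii) is at most $3\alpha'^2=\varepsilon\alpha/2$. □

### 3.2 Choice of the majorant

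*Proof of Theorem 3.1* Write $\ell=\log(1/t)$ and $\ell_*=\log(1/t_*)$. We define $\Psi$ for $\ell>\ell_*$ only. In each part we fix $a_*$ first and then take $\ell_*$ sufficiently large. In (a) and (b) we use $\kappa=\kappa_0/2\le1/4$.

(a) Let $a_*=(\theta/2)^{2p}\varepsilon/6$ and $\Psi(t)=a_*(\ell_*/\ell)^p$. For large $\ell_*$ this is a majorant and $\sigma\le t^{1/2}$. The left hand side in (i) is then at most $C\ell^{-p}$, so (i) holds. Since $t'\le t^{\theta/2}$, we have $\Psi(t')\le(2/\theta)^p\alpha$. This gives (3.5).

(b) Let $H(\ell)=\ell^\gamma+\ell^{\gamma^2}$ if $\theta<1/2$, and $H=\Phi$ otherwise. For large $\ell$ we have $0<H'(\ell)\le1$ and $H(\ell)\le\ell$. Put $\vartheta=\max\{\theta-\beta/2,0\}$. We claim that, for some $c_1\in\,]0,\min\{s,\theta\}/4]$ and all large $\ell$,
$$2H\big(\theta\ell-c_1\vartheta H(\ell)\big)\ge H(\ell).\tag{3.6}$$
There are four cases.

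- If $\theta<1/2$, then $2\theta^\gamma=1$ and the left hand side is $\ell^\gamma-O(\ell^{2\gamma-1})+(2^{1-\gamma}-o(1))\ell^{\gamma^2}$. This suffices because $\gamma<1$ and $\gamma^2>2\gamma-1$.
- If $\theta=1/2$ and $\beta<1$, it is at least $H(\ell)(\log\ell-c_1)/(\log\ell-\log2)$, and $c_1<\log2$.
- If $\theta=1/2$ and $\beta=1$, then $\vartheta=0$ and equality holds.
- If $\theta>1/2$, it suffices that $2\theta(1-c_1)\ge1$.

Let $a_*=\varepsilon/12$ and
$$\Psi(t)=a_*2^{\,1-H(\ell)/H(\ell_*)}.$$
For large $\ell_*$ this is a majorant, and $\log(1/\alpha)\le c_1H(\ell)\le c_1\ell$. Hence $\alpha\ge t^{c_1}$ and $\sigma\le t^{1/2}$. The left hand side in (i) is at most $Ct^{2c_1}$, so (i) holds. Further,
$$\log(1/t')=\theta\ell-(\theta-\beta/2)\log(1/\alpha)\ge\theta\ell-c_1\vartheta H(\ell).$$
By (3.6), $\Psi(t')^2\le4a_*^2\,2^{-H(\ell)/H(\ell_*)}=2a_*\alpha$, which is (3.5). As $H\ge\Phi$, part (b) follows.

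(c) Here $\theta>1/2$. By (b) there is an $s_1\in\,]0,s[$ with
$$\mathcal E(t)\le Ct^{s_1/(1+s_1)}\quad\text{for all }t>0.\tag{3.7}$$
Fix $\lambda$ with $1<\lambda<2\theta/(1+(1-\beta)s)$. We show that (3.7) implies the same estimate with $s_2=\min\{s,\lambda s_1\}$ in place of $s_1$. Finitely many repetitions then reach $s$.

By (3.7), $a_n^\beta/\rho_n\le Ca_n^{-\nu}$ with $\nu=1/s_1+1-\beta$. The number $q=s_2/\theta$ satisfies $q\le1$ and $\nu q<2$. Using $\min\{1,z\}\le z^q$ and (2.6), we find
$$\sum_{n<N(\delta)}j_n(\sigma)\le C\sigma^{s_2}\int_0^ru^{1-\nu q}\,\mathrm du\le C\sigma^{s_2}.$$
Take $\kappa=s_2/(1+s_2)<\kappa_0$, $a_*=\varepsilon$ and $\Psi(t)=a_*(t/t_*)^\kappa$. Then $\sigma^{s_2}=(t_*/a_*)^{s_2}\,\alpha/a_*$. Hence (i) and (ii) hold for small $t_*$, and Lemma 3.4 finishes the proof. □

## 4 Sharpness

In this section $X=Y=\ell^2$, with unit vectors $u_j$ and coordinates $x(j)$, and $x^+=0$. We use the admissible data $y^\delta=y$, so that $\delta$ enters only through (1.2). A *monotone sequence* is one which satisfies (2.1) as long as $\rho_n>0$, and for which $\inf_n\rho_n=0$. Each counterexample works for all such sequences at once, and thus for every inner scheme.

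**Theorem 4.1** *Let $c_0>0$, $R\ge1$, $L\in\,]0,1[$, $\theta\in\,]0,1[$ and $\beta\in[0,1]$. For each of the statements below there are $F$ and $x_0$ such that it holds for every monotone sequence starting at $x_0$. In each case $F$ satisfies (1.3), (2.3) and $\|F'\|\le1$, the operator $A$ is compact and injective, and $e_0$ is an eigenvector of $A^*A$.*

(a) *For a prescribed positive function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, the operator $F$ is real analytic and*
$$\limsup_{\delta\to0}\|x^+-x_{N(\delta)}\|/\omega(\delta)=\infty.$$

(b) *If $\theta\le1/2$, then (1.5) holds and, along a sequence $\delta\to0$,*
$$\|x^+-x_{N(\delta)}\|\ge\exp\big(-C\,\Phi(|\log\delta|)\big).$$
*If $\theta<1/2$ or $\beta=1$, then $F$ is real analytic and $C>0$ may be prescribed.*

(c) *If $\theta>1/2$ and $s>s_*$ is prescribed, then (1.5) holds and $\|x^+-x_{N(\delta)}\|$ is not $O(\delta^{s/(1+s)})$.*

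Note that such an $e_0$ lies in the range of every power of $A^*A$.

### 4.1 A cascade

Let $r=L/3$ and $1/4\ge\sigma_1>\sigma_2>\dots\to0$. Let $0<\alpha_1<r$ and $\alpha_{j+1}=\alpha_j^2/4$, that is, $\alpha_j=4(\alpha_1/4)^{2^{j-1}}$. We use one of the two families
$$\text{(I)}\quad\psi_j(z)=z,\qquad\qquad\text{(II)}\quad\psi_j(z)=\alpha_j\tanh(z/\alpha_j).$$
In both, $\psi_j$ is odd and $0\le\psi_j'\le1$. For $\|x\|<r$ define $f_j=f_j(x)$ and $F$ by
$$f_j=x(j)+x(j+1)\,\psi_j(f_j),\qquad F(x)=\sum_j\sigma_jf_j(x)\,u_j.\tag{4.1}$$
The scalar equation has a unique solution by contraction. It satisfies
$$|f_j-x(j)|\le\|x\|\,|f_j|,\qquad\tfrac12|x(j)|\le|f_j|\le2|x(j)|,\tag{4.2}$$
and
$$f_j'(x)h=\frac{h(j)+\psi_j(f_j)\,h(j+1)}{m_j(x)},\qquad m_j(x)=1-x(j+1)\psi_j'(f_j).$$
Since $\sigma_j\to0$, the operator $F$ is continuously differentiable. Moreover, $\|F'\|\le1$ and $A=\operatorname{diag}(\sigma_j)$. In case (I), $f_j=x(j)/(1-x(j+1))$ and $F$ is real analytic.

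Subtracting the equations (4.1) at $v$ and $w$ gives, with an intermediate point $\zeta$,
$$f_j(v)-f_j(w)=\frac{m_j(w)}{1-v(j+1)\psi_j'(\zeta)}\,f_j'(w)(v-w).$$
Therefore $L(r')\le2r'/(1-r')$, and (1.3) and (2.3) hold.

Next, $|1-m_j(x)|\le\|x\|$ and $|\psi_j(f_j)|\le2\|x\|$. In case (II) we also have $|\psi_j(f_j)|\le2\alpha_j^{1-\beta}\|x\|^\beta$. In view of $\|A^\theta h\|\le\|Ah\|^\theta\|h\|^{1-\theta}$, condition (1.5) holds provided that, for all $j$,
$$\sigma_j\le\sigma_{j+1}^\theta\ \text{ in case (I)},\qquad\sigma_j\alpha_j^{1-\beta}\le4\sigma_{j+1}^\theta\ \text{ in case (II)}.\tag{4.3}$$

**Lemma 4.2** *Let $0<\eta\le1/6$, and let $\alpha_1$ be sufficiently small in terms of $c_0$, $\eta$ and $r$. Assume*
$$\sigma_{j+1}\le\sigma_j\alpha_j^{1+6\eta}\quad\text{for all }j,\tag{4.4}$$
*and put $t_j=\sigma_j\alpha_j^{1-5\eta}$. Then every monotone sequence starting at $x_0=\alpha_1u_1$ satisfies $a_{n(t_j)}\ge\alpha_j$ for all $j$.*

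*Proof* Put $w_n(j)=v_n(j)/m_j(x_n)$ and $Q=2/c_0$. Then (2.1) gives
$$x_{n+1}-x_n=Aw_n+z_n,\qquad z_n(1)=0,\quad z_n(j+1)=\sigma_j\psi_j(f_j(x_n))\,w_n(j),$$
$$\|z_n\|\le\rho_n\|w_n\|\le Q\Delta_n.\tag{4.5}$$
Define $\bar\alpha_1=\alpha_1$ and $\bar\alpha_{j+1}=(4Q+1)\bar\alpha_j^2$. We take $\alpha_1$ so small that $(4Q+1)\alpha_1\le(\alpha_1/4)^{1-\eta}$. Then $\alpha_j\le\bar\alpha_j\le\alpha_j^{1-\eta}$ for all $j$.

Let $n_j=n(t_j)$ and $W_n=\sum_{i<n}\|w_i\|$, and let $P_j$ be the projection onto the coordinates $j,j+1,\dots$. We prove by induction on $j$ that

1. $\|P_jx_n\|\le\bar\alpha_j$ for $n\le n_j$, and $a_{n_j}\le2\bar\alpha_j$,
2. $\sigma_jW_{n_j}\le\alpha_j^{1+2\eta}$,
3. $|x_{n_j}(j)|\ge\alpha_j$.

For $j=1$ this is clear, as $\rho_0=\sigma_1\alpha_1\le t_1$ and so $n_1=0$. Assume the three statements for $j$ and write $\alpha=\alpha_j$. The constants in the $O$-terms below depend on $c_0$ only.

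By (4.2),
$$\|(I-P_{j+1})x_n\|\le2\rho_n/\sigma_j\tag{4.6}$$
and $\|P_{j+1}z_i\|\le2\sigma_j\|P_jx_i\|\,\|w_i\|$. Together with (4.5), the induction hypothesis yields
$$\sum_{i<n_j}\|P_{j+1}z_i\|\le2\alpha^{2+\eta},\qquad\sum_{i\ge n_j}\|z_i\|\le4Q\bar\alpha_j^2.\tag{4.7}$$

Let $n\le n_{j+1}$ and suppose that $\|P_{j+1}x_i\|\le\bar\alpha_{j+1}$ for all $i<n$. Consider $i$ with $n_j\le i<n$. If $a_i>2\bar\alpha_{j+1}$, then (4.6) gives $a_i\le4\rho_i/\sigma_j$, and (4.5) gives $\|w_i\|\le8Q(a_i-a_{i+1})/\sigma_j$. For the remaining $i$ we use $\|w_i\|\le Q\Delta_i/t_{j+1}$. These $\Delta_i$ add up to at most $4\bar\alpha_{j+1}^2$. Thus, by (4.4),
$$\sigma_{j+1}W_n\le\alpha^{1+6\eta}\big(\alpha^{1+2\eta}+16Q\bar\alpha_j\big)+4Q\,\frac{\bar\alpha_{j+1}^2}{\alpha_{j+1}^{1-5\eta}}=O(\alpha^{2+5\eta}).\tag{4.8}$$
As $P_{j+1}x_0=0$, we conclude for small $\alpha_1$ that
$$\|P_{j+1}x_n\|\le\sigma_{j+1}W_n+2\alpha^{2+\eta}+4Q\bar\alpha_j^2\le\bar\alpha_{j+1}.$$
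By induction on $n$, this bound and (4.8) hold for all $n\le n_{j+1}$. Statement 2 for $j+1$ follows from (4.8). Statement 1 follows as well, because (4.6) gives
$$\|(I-P_{j+1})x_{n_{j+1}}\|\le2t_{j+1}/\sigma_j\le2\alpha^{3-4\eta}\le2\alpha^{2+\eta}.\tag{4.9}$$

For statement 3 let $\Gamma(z)=\int_0^z\psi_j$. This function is even and convex, with $\Gamma(z)\le z^2/2$ and $\Gamma(\alpha)\ge\alpha^2\log\cosh1\ge0.4\,\alpha^2$. Consider
$$I_n=x_n(j+1)-\Gamma(x_n(j)).$$
By convexity, (4.2) and (4.5),
$$\begin{aligned}I_{n+1}-I_n&\le\sigma_{j+1}w_n(j+1)+\sigma_jw_n(j)\big[\psi_j(f_j(x_n))-\psi_j(x_n(j))\big]-\psi_j(x_n(j))\,z_n(j)\\&\le\sigma_{j+1}\|w_n\|+2Qa_n\Delta_n.\end{aligned}$$
Summation gives
$$I_{n_{j+1}}-I_{n_j}\le O(\alpha^{2+5\eta})+16Q\bar\alpha_j^3=O(\alpha^{2+\eta}).$$
By (4.7)–(4.9), both $x_{n_j}(j+1)$ and $x_{n_{j+1}}(j)$ are $O(\alpha^{2+\eta})$. Hence
$$x_{n_{j+1}}(j+1)\le-0.4\,\alpha^2+O(\alpha^{2+\eta})\le-\alpha_{j+1},$$
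and the induction is complete. □

### 4.2 Choice of the singular values

*Proof of Theorem 4.1* Put $\delta_j=t_j/R\le\sigma_j$. Lemma 4.2 states that $a_{N(\delta_j)}\ge\alpha_j$. Note also that
$$2^{j-1}\le\log(1/\alpha_j)\le2^{j-1}\log(4/\alpha_1).\tag{4.10}$$

(a) Use (I) and $\eta=1/6$. Choose the $\sigma_j$ successively so small that (4.4) holds and $\omega(\delta_j)\le\alpha_j/j$.

(b) Let $\eta=1/6$ and $\sigma_1\le(\alpha_1/4)^2$. Both choices below satisfy (4.3) and $\sigma_{j+1}\le\sigma_j^2$. The latter implies $\sigma_j\le\alpha_j^2$ and hence (4.4).

If $\theta<1/2$ or $\beta=1$, use (I) and $\sigma_{j+1}=\sigma_j^{1/\theta}$. Then
$$\Phi(|\log\delta_j|)\ge|\log\sigma_j|^\gamma=2^{j-1}|\log\sigma_1|^\gamma.$$
By (4.10) the assertion holds with $C=\log(4/\alpha_1)/|\log\sigma_1|^\gamma$. This is as small as we like for small $\sigma_1$.

If $\theta=1/2$ and $\beta<1$, use (II) and $\sigma_{j+1}=(\sigma_j\alpha_j^{1-\beta})^2$. By (4.10), the quantity $2^{-j}|\log\sigma_j|$ grows by at least $(1-\beta)/2$ in each step. Thus $|\log\delta_j|\ge c\,j2^j$ and $\Phi(|\log\delta_j|)\ge c'2^j$ for large $j$. Now apply (4.10).

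(c) We may assume $s<1$. Suppose first that $\beta<1$ and $s>s':=(2\theta-1)/(1-\beta)$. Choose $\eta\le1/6$ with $1/s'-6\eta>1/s$, and use (II) with $\sigma_j=(\alpha_j/4)^{1/s'}$. Then $\sigma_{j+1}=\sigma_j^2$ and $\sigma_j\le\alpha_j^{1+6\eta}$, so (4.4) holds. Also $\sigma_j\alpha_j^{1-\beta}\le4\sigma_j^{2\theta}$, which is (4.3). The assertion follows from
$$\delta_j\le\alpha_j^{1+1/s'-5\eta}=o\big(\alpha_j^{1+1/s}\big).$$

It remains to treat $s>\theta$, for which we use a different operator. Let $\sigma_j=4^{-j}$, $A=\operatorname{diag}(\sigma_j)$, $z(j)=\sigma_j^\theta/j$, $r=L/3$, $x_0=ru_1/2$, and
$$F(x)=\frac{Ax}{1-\langle x,z\rangle},\qquad\text{so that}\qquad F'(x)h=\frac{Ah+\langle h,z\rangle F(x)}{1-\langle x,z\rangle}.$$
We have $\|z\|\le1$, $\|F'\|\le1$ and
$$E(v,w)=\frac{\langle v-w,z\rangle}{1-\langle v,z\rangle}\,F'(w)(v-w).$$
This gives (1.3) and (2.3). Since $z\in\mathsf R(A^\theta)$, condition (1.5) holds with $\beta=1$, and hence with every $\beta$.

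With $w_n=v_n/(1-\langle x_n,z\rangle)$ we have $x_{n+1}-x_n=Aw_n+\langle F(x_n),w_n\rangle z$. Taking the inner product with $x_n$ shows that
$$\langle F(x_n),w_n\rangle=\langle x_n,x_{n+1}-x_n\rangle\le-\Delta_n/2.$$
Therefore, for $j\ge2$ and every $N$,
$$\tfrac12(a_0^2-a_N^2)\,z(j)\le a_N+\sigma_j\sum_{n<N}\|w_n\|.$$
Suppose that $a_{n(t)}\le Mt^\kappa$ for all $t>0$, where $\kappa=s/(1+s)<1/2$. Then $a_n\le M\rho_n^\kappa$, and (2.1) and (2.7) give $\sum_{n<n(t)}\|w_n\|\le Ct^{2\kappa-1}$. Taking $t=\sigma_j^{1+s}$ and $N=n(t)$, we obtain $z(j)=O(\sigma_j^s)$. This contradicts $s>\theta$. □

*Remark 4.3* Under (2.2) and (2.3), Theorems 3.1 and 4.1 identify $s_*$ as the exact saturation index. We have not decided the endpoint $s=s_*$ in the case $(1-\beta)s_*=2\theta-1$. Nor do we claim that the value of $s_0$ obtained without (2.2) and (2.3) is best possible.

## 5 Identification of a diffusion coefficient

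Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and let $f\in C^\infty(\overline\Omega)$ be strictly positive. Take $X=H^k(\Omega)$ with an integer $k>1+d/2$, and $Y=L^2(\Omega)$. For strictly positive $x\in X$ let $F(x)=u_x\in H^1_0(\Omega)$ solve
$$\mathcal L_xu_x:=-\operatorname{div}(x\nabla u_x)=f.$$

**Theorem 5.1** *Let $x^+\in X$ be strictly positive on $\overline\Omega$ and let $L\in\,]0,1[$. For small $r$, the operator $F$ satisfies (1.3), (2.3) and (1.5) with $\theta=k/(k+2)>1/2$ and $\beta=1$. If $x_0\in B_r(x^+)$ and $x^+-x_0\in H_0^{k+m}(\Omega)$ with $m\in\{1,\dots,k\}$, then every monotone method of filter type satisfies*
$$\|x^+-x_{N(\delta)}\|_{H^k}=O\big(\delta^{m/(m+k+2)}\big).$$

*Proof* The space $X$ embeds into a Hölder space $C^{1,\nu}(\overline\Omega)$. By elliptic regularity [2], the maps $\mathcal L_x^{-1}\colon L^2\to H^2\cap H^1_0$ and $\mathcal L_x^{-1}\colon H^{-1}\to H^1_0$ are uniformly bounded near $x^+$, and $x\mapsto u_x\in C^2(\overline\Omega)$ is smooth. Duality gives
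$$\|\mathcal L_x^{-1}\operatorname{div}(h\nabla w)\|_{L^2}\le C\|h\|_{H^k}\|w\|_{L^2},\qquad w\in H^1_0.\tag{5.1}$$
We have $F'(x)h=\mathcal L_x^{-1}\operatorname{div}(h\nabla u_x)$ and $E(v,x)=\mathcal L_x^{-1}\operatorname{div}((v-x)\nabla(u_v-u_x))$. So (5.1) gives (1.3) and (2.3), as in [3]. Write $u=u_{x^+}$. From
$$\mathcal L_x(F'(x)-A)h=\operatorname{div}(h\nabla(u_x-u))+\operatorname{div}((x-x^+)\nabla Ah),$$
(5.1) and $\|Ah\|_{L^2}\le C\|h\|_{L^2}$, we obtain
$$\|(F'(x)-A)h\|_{L^2}\le C\|x-x^+\|_{H^k}\|h\|_{L^2}.\tag{5.2}$$

To bound $\|h\|_{L^2}$ we use the test function $qu$, $q=h/x^+$, of Bonito et al. [1]. Integration by parts gives
$$-\int_\Omega Ah\;\mathcal L_{x^+}(qu)=\int_\Omega x^+q\,\nabla u\cdot\nabla(qu)=\frac12\int_\Omega q^2\big(x^+|\nabla u|^2+uf\big).$$
By the maximum principle and Hopf's lemma, the last bracket is positive on $\overline\Omega$. Hence $\|h\|_{L^2}^2\le C\|Ah\|_{L^2}\|h\|_{H^2}$. Interpolating $H^2$ between $L^2$ and $H^k$ yields
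$$\|h\|_{L^2}\le C\|Ah\|_{L^2}^{k/(k+2)}\|h\|_{H^k}^{2/(k+2)}.\tag{5.3}$$
Together with (5.2) this is (1.5). As $k\ge3$, we have $\theta>1/2$.

Finally, let $s=m/(k+2)\le\theta$. Integration by parts, interpolation and (5.3) give
$$|\langle e_0,h\rangle_{H^k}|\le C\|h\|_{H^{k-m}}\le C\|Ah\|_{L^2}^s\|h\|_{H^k}^{1-s}\le C\sigma^s\|h\|_\sigma.$$
Thus (3.2) holds and Theorem 3.1(c) applies. □

*Remark 5.2* The exponent is optimal, and (1.4) is not available here. Let $x^+$ be smooth. Near an interior point where $\nabla u\ne0$, choose a smooth $\zeta$ with $\nabla\zeta\ne0$ and $\nabla\zeta\cdot\nabla u=0$, and a cutoff function $\chi$. The functions $h_\lambda=\lambda^{-k-m}\chi\cos(\lambda\zeta)$ are bounded in $H_0^{k+m}$ as $\lambda\to\infty$, and $\|h_\lambda\|_{H^k}\ge c\lambda^{-m}$. Since
$$\operatorname{div}(h_\lambda\nabla u)=\lambda^{-k-m}\cos(\lambda\zeta)\operatorname{div}(\chi\nabla u),$$
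two integrations by parts against $H^2$ functions give $\|Ah_\lambda\|_{L^2}=O(\lambda^{-k-m-2})$. By (1.3) the same bound holds for $F(x^++h_\lambda)-F(x^+)$. So no method has a better worst-case order on balls of $x^++H_0^{k+m}$.

If $x$ is smooth and $\nabla u_x$ and $\nabla u$ are linearly independent at the chosen point, we can also arrange that $\nabla\zeta\cdot\nabla u_x\ne0$. Testing with $\chi\sin(\lambda\zeta)$ then gives $\|F'(x)h_\lambda\|_{L^2}\ge c\lambda^{-k-m-1}$, which rules out (1.4).

## Appendix A: Proof of (2.1) and (2.2) for the standard methods

Let $\xi=(1/R+L)/(1-L)$. By (1.3), the vector $d_n=b_n-A_ne_n$ satisfies $\|d_n\|\le\xi\rho_n$ for $n<N(\delta)$.

### A.1 REGINN

Denote the inner iterates by $h_0=0,h_1,\dots,h_{m_n}$ and their residuals by $r_m=b_n-A_nh_m$. We use the following facts from [14, property (3.2), Theorem 3.1 and its proof]. Each inner scheme of that paper has constants $\Theta$, $\mu_{\min}$ and $C_{\mathrm M}>0$. If
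$$\mu_{\min}<\underline\mu\le\mu_n\le\Lambda-\Theta L\quad\text{with }\Lambda<1,$$
then REGINN is well defined and terminates. Moreover, $h_{m+1}=h_m+A_n^*z_m$ with
$$\|e_n-h_m\|^2-\|e_n-h_{m+1}\|^2\ge C_{\mathrm M}\,\rho_n\|z_m\|\big(\|r_m\|/\rho_n-\mu_{\min}\big),\qquad m<m_n.$$
By the appendices of [14], this covers Landweber iteration and steepest descent with $\mu_{\min}=2\xi$, and cg with $\mu_{\min}=\sqrt{2\xi}$ and $C_{\mathrm M}=\underline\mu$. It covers the implicit iteration with parameters $\alpha_m\in[\alpha_{\min},\alpha_{\max}]$ and $\mu_{\min}=2\xi(\alpha_{\max}+S)/\alpha_{\min}$, where $S$ is a bound for $\|F'\|^2$.

By (1.1), $\|r_m\|\ge\underline\mu\rho_n$ for $m<m_n$. Summation gives
$$C_{\mathrm M}(\underline\mu-\mu_{\min})\,\rho_n\sum_{m<m_n}\|z_m\|\le\Delta_n.$$
This is (2.1) with $v_n=\sum_mz_m$. For (2.2), with a possibly smaller $c_0$, it remains to bound $g_n$ and to check that $\tau_n\rho_n\le C\sum_m\|z_m\|$.

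For Landweber iteration and steepest descent, $z_m=\lambda_mr_m$ with $\lambda_m>0$. Take $\tau_n=\sum_m\lambda_m$. Then $\underline\mu\tau_n\rho_n\le\sum_m\|z_m\|$ and
$$|g_n(\lambda)|=\Big|\sum_m\lambda_m\prod_{i<m}(1-\lambda_i\lambda)\Big|\le\tau_n\mathrm e^{\tau_n\lambda}.\tag{A.1}$$

For cg, the residual polynomial $1-\lambda g_n(\lambda)$ has only positive real zeros. With $\lambda_m$ denoting their reciprocals, (A.1) holds with $\tau_n=g_n(0)$. Further, $z_m=w_m(A_nA_n^*)b_n$ for a polynomial $w_m$ of degree at most $m$, and $g_n=\sum_mw_m$. The residual $r_m$ is orthogonal to $(A_nA_n^*)^ib_n$ for $1\le i\le m$. Therefore $\langle r_m,z_m\rangle=w_m(0)\|r_m\|^2$, and so $\underline\mu\rho_n|w_m(0)|\le\|z_m\|$. Summation gives the required bound.

For the implicit iteration, $z_m=(\alpha_mI+A_nA_n^*)^{-1}r_m$. Here $0\le g_n\le\tau_n:=m_n/\alpha_{\min}$ and $\|z_m\|\ge\underline\mu\rho_n/(\alpha_{\max}+S)$.

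### A.2 Levenberg–Marquardt and nonlinear Landweber iteration

With $\tilde b_n=b_n-A_nA_n^*v_n$ we have
$$\Delta_n=\langle b_n+\tilde b_n,v_n\rangle-2\langle d_n,v_n\rangle.$$

The Levenberg–Marquardt scheme uses $g_n(\lambda)=(\tau_n^{-1}+\lambda)^{-1}$, where $\tau_n$ is determined by $\|\tilde b_n\|=\mu\rho_n$ and $\xi<\mu<1-L$. Then $v_n=\tau_n\tilde b_n$ and $\langle b_n,v_n\rangle\ge\langle\tilde b_n,v_n\rangle$. Hence
$$\Delta_n\ge2(\mu-\xi)\rho_n\|v_n\|=2\mu(\mu-\xi)\tau_n\rho_n^2.$$
The method terminates because $\rho_{n+1}\le(\mu+L)\rho_n$.

Landweber iteration uses $v_n=\tau b_n$ with a fixed $\tau>0$, $\tau\|F'\|^2\le1$ and $\xi<1/2$. Then $\Delta_n\ge(1-2\xi)\tau\rho_n^2$, which gives (2.1), (2.2) and termination.

## References

1. Bonito, A., Cohen, A., DeVore, R., Petrova, G., Welper, G.: Diffusion coefficients estimation for elliptic partial differential equations. SIAM J. Math. Anal. **49**, 1570–1592 (2017)
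2. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, Berlin (2001)
3. Hanke, M.: A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. Inverse Problems **13**, 79–95 (1997)
4. Hanke, M.: Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. Numer. Funct. Anal. Optim. **18**, 971–993 (1997)
5. Hanke, M.: The regularizing Levenberg–Marquardt scheme is of optimal order. J. Integral Equations Appl. **22**, 259–283 (2010)
6. Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer. Math. **72**, 21–37 (1995)
7. Hohage, T., Werner, F.: Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data. Numer. Math. **123**, 745–779 (2013)
8. Jin, Q.: On the order optimality of the regularization via inexact Newton iterations. Numer. Math. **121**, 237–260 (2012)
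9. Jin, Q.: Convergence rates of Landweber-type methods for inverse problems in Banach spaces. arXiv:2411.09113 (2024)
10. Jin, Q., Tautenhahn, U.: On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. Numer. Math. **111**, 509–558 (2009)
11. Jin, Q., Tautenhahn, U.: Inexact Newton regularization methods in Hilbert scales. Numer. Math. **117**, 555–579 (2011)
12. Kaltenbacher, B., Hofmann, B.: Convergence rates for the iteratively regularized Gauss–Newton method in Banach spaces. Inverse Problems **26**, 035007 (2010)
13. Kaltenbacher, B., Neubauer, A., Scherzer, O.: Iterative Regularization Methods for Nonlinear Ill-Posed Problems. de Gruyter, Berlin (2008)
14. Lechleiter, A., Rieder, A.: Towards a general convergence theory for inexact Newton regularizations. Numer. Math. **114**, 521–548 (2010)
15. Neubauer, A.: On Landweber iteration for nonlinear ill-posed problems in Hilbert scales. Numer. Math. **85**, 309–328 (2000)
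16. Neubauer, A.: Optimal convergence rates for inexact Newton regularization with CG as inner iteration. J. Inverse Ill-Posed Probl. **28**, 145–153 (2020)
17. Rieder, A.: On the regularization of nonlinear ill-posed problems via inexact Newton iterations. Inverse Problems **15**, 309–327 (1999)
18. Rieder, A.: On convergence rates of inexact Newton regularizations. Numer. Math. **88**, 347–365 (2001)
19. Rieder, A.: Inexact Newton regularization using conjugate gradients as inner iteration. SIAM J. Numer. Anal. **43**, 604–622 (2005)
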